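# A ONE-INEQUALITY PROOF OF CONVERGENCE FOR LOCAL POLICY ITERATION IN MDPS WITH LARGE STATE SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local policy iteration improves a policy for a discounted Markov decision process (MDP) on a finite part of a countable state space. Tang, Glynn, and Zheng showed that it converges to a locally optimal policy. We derive their theorem from one inequality comparing three policies. The inequality gives the convergence rate first. Existence of a locally optimal policy and finite termination then follow by counting. Beyond the one-step equation for a fixed policy, the proof uses no series, matrix inverse, Bellman operator, fixed-point theorem, or passage to a limit.

## 1 INTRODUCTION

Policy iteration solves an MDP by alternating two operations: computing the Q-function of the current policy, and switching to actions that maximize it. On an infinite state space, neither operation can be carried out at every state. Tang, Glynn, and Zheng (2024) therefore update the policy on a finite set only. They compute the required Q-values with COSIMLA, the combination of simulation and linear algebra due to Zheng, Infanger, and Glynn (2022). Their main theoretical result, Theorem 2, states that a locally optimal policy exists and that the iteration with exact Q-values converges to it.

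The shortest earlier route to this theorem that we know is to freeze the actions outside the finite set and repeat the argument of Howard (1960); see Section 6.4 of Puterman (1994). Bertsekas (2021) argues in this way for local optimality in an on-line algorithm. One proves a policy improvement lemma, counts policies, and verifies that the last policy is optimal. A further estimate, which uses both the improvement lemma and the optimal policy, gives the rate; see Section 5 of Scherrer (2016).

In this work, we show that the last estimate supplies its own prerequisites once the optimal policy in it is replaced by an arbitrary competitor $\rho$. Writing $d(\rho,\pi)=\sup(Q^\rho-Q^\pi)$, the estimate becomes a discounted triangle inequality,

$$d(\rho,\pi_{k+1})\le\gamma\, d(\rho,\pi_k)+\gamma\, d(\pi_k,\pi_{k+1}).$$

The choice $\rho=\pi_k$ shows that the last term can be dropped. Hence the largest shortfall against any competitor shrinks by the factor $\gamma$ at each step. It takes only finitely many values, so it reaches zero.

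Section 2 fixes the notation, and Section 3 recalls the regenerative formula for Q-values. Section 4 states the main theorem and its consequences. Section 5 compares the proof with earlier ones, and Section 6 concludes. Results are numbered as in Tang et al. (2024). All are proved in Appendix A, the main theorem in Appendix A.2.

## 2 PROBLEM SETTING FOR MDP AND LOCAL POLICY ITERATION

The state space $S$ is finite or countably infinite, and the action set $A$ is finite. The transition probabilities are $P(s'|s,a)$, the rewards are $r(s,a)\in[0,1]$, and the discount factor is $\gamma\in(0,1)$. A policy is a map $\pi:S\to A$, and

$$Q^\pi(s,a)=\mathbb{E}\left[\sum_{t=0}^\infty\gamma^t r(s_t,a_t)\,\middle|\,s_0=s,\ a_0=a\right],\qquad\text{where } a_t=\pi(s_t)\text{ for }t\ge1.$$

Thus $0\le Q^\pi\le 1/(1-\gamma)$, and conditioning on the first transition gives

$$Q^\pi(s,a)=r(s,a)+\gamma\sum_{s'\in S}P(s'|s,a)\,Q^\pi(s',\pi(s')).\tag{1}$$

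Boundedness and (1) are the only facts about Q-functions needed for the main theorem.

Fix a finite set $S_0\subseteq S$ and an initial policy $\pi_0$. Local policy iteration chooses

$$\pi_{k+1}(s)\in\arg\max_{a\in A}Q^{\pi_k}(s,a)\ \text{ for } s\in S_0,\qquad \pi_{k+1}(s)=\pi_k(s)\ \text{ for } s\in S_0^c.\tag{2}$$

We say that ties are broken *consistently* if $Q^{\pi_k}=Q^{\pi_{k-1}}$ implies $\pi_{k+1}=\pi_k$. This holds whenever $\arg\max$ is read as a single-valued function, such as the first maximizer in a fixed order. It also holds if the current action is kept whenever it is a maximizer.

## 3 REGENERATIVE FORMULA FOR THE Q-FUNCTION

The values in (2) are computed through an auxiliary Markov chain $(X_j)$. Fix $\pi$, $x\in S$ and $a\in A$, and add a state $z\notin S$. From $z$, the chain moves to $s\in S$ with probability $P(s|x,a)$. From $s\in S$, it moves to $s'\in S$ with probability $\gamma P(s'|s,\pi(s))$ and to $z$ with probability $1-\gamma$. Put $r^\pi(s)=r(s,\pi(s))$, $r^\pi(z)=0$, $\tau_z=\inf\{j\ge1:X_j=z\}$, and

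$$\kappa^\pi_{x,a}(r^\pi)=\mathbb{E}\left[\sum_{j=0}^{\tau_z-1}r^\pi(X_j)\,\middle|\,X_0=z\right].$$

**Theorem 1** For all $\pi$, $x$ and $a$, we have $Q^\pi(x,a)=r(x,a)+\gamma\,\kappa^\pi_{x,a}(r^\pi)$.

This is the classical identification of discounting with an independent geometric horizon; see Fox and Glynn (1989) and Section 5.3 of Puterman (1994). We include it for completeness. Nothing below depends on it.

## 4 CONVERGENCE OF LOCAL POLICY ITERATION

**Definition 1** (Tang et al. 2024) A policy $\pi$ is *locally optimal* if $Q=Q^\pi$ satisfies, for all $s$ and $a$,

$$Q(s,a)=r(s,a)+\gamma\sum_{s'\in S_0}P(s'|s,a)\max_{a'\in A}Q(s',a')+\gamma\sum_{s'\in S_0^c}P(s'|s,a)\,Q(s',\pi_0(s')).\tag{3}$$

Let $\Pi_0$ be the set of policies that agree with $\pi_0$ on $S_0^c$. It has $N=|A|^{|S_0|}$ elements and contains every $\pi_k$. Define

$$\tilde Q(s,a)=\max_{\rho\in\Pi_0}Q^\rho(s,a).$$

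The maximum is taken entry by entry. We do not assume that one policy attains it everywhere.

**Theorem 2** (Main theorem) For every $\pi_0$ and every choice of maximizers in (2), each $\pi_k$ with $k\ge N$ is locally optimal, agrees with $\pi_0$ on $S_0^c$, and satisfies $Q^{\pi_k}=\tilde Q$. In particular, a locally optimal policy $\tilde\pi_*:=\pi_N$ exists. If ties are broken consistently, then $\pi_k=\tilde\pi_*$ for all $k\ge N$.

Tang et al. (2024) also assert that $\tilde T(\tilde\pi_*,Q^{\tilde\pi_*})=Q^{\tilde\pi_*}$, where $\tilde T(\pi,Q)$ is the right side of (3) with $\pi$ in place of $\pi_0$. Since $\tilde\pi_*=\pi_0$ on $S_0^c$, this identity is (3) itself. Their standing assumptions of positive recurrence and finitely many successors per state are not needed.

**Corollary 3** (Convergence rate and uniqueness) For every $k\ge0$,

$$\|\tilde Q-Q^{\pi_{k+1}}\|_\infty\le\gamma\,\|\tilde Q-Q^{\pi_k}\|_\infty.$$

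Moreover, $\tilde Q$ is the only bounded solution of (3).

**Remark 1** Three points in the original statements need interpretation.

- The agreement of $\tilde\pi_*$ with $\pi_0$ is printed there on $S_0$, a misprint for $S_0^c$. To see this, let $A=\{0,1\}$, $r(s,a)=a$ and $\pi_0\equiv0$, with transitions independent of the action. Then $Q^\pi(s,1)=Q^\pi(s,0)+1$ for every $\pi$, so $\pi_k\equiv1$ on $S_0$ for all $k\ge1$.
- Convergence of the policies themselves requires a convention on ties, which is implicit there in the single-valued $\arg\max$. If $r\equiv0$, every sequence in $\Pi_0$ starting at $\pi_0$ satisfies (2).
- The function called $Q^*$ in their Corollary 3 is the solution $\tilde Q$ of the local equation, as their proof shows.

The same argument bounds the loss from freezing the actions outside $S_0$. Let $Q^*=\sup_\pi Q^\pi$ be the globally optimal Q-function, and let

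$$\Delta=\sup_{s\in S_0^c}\max_{a\in A}\sum_{s'\in S}\bigl|P(s'|s,a)-P(s'|s,\pi_0(s))\bigr|,$$

with $\Delta=0$ if $S_0=S$. The inner sum is the total variation norm as normalized by Tang et al. (2024).

**Theorem 4** If $\pi_0(s)$ maximizes $r(s,\cdot)$ for every $s\in S_0^c$, then

$$\|Q^*-\tilde Q\|_\infty\le\frac{\gamma^2\Delta}{2(1-\gamma)^2}\le\frac{\gamma^2}{(1-\gamma)^2}.$$

## 5 COMPARISON WITH EARLIER PROOFS

Table 1 lists what each proof uses. Inequality (5) is the discounted triangle inequality of Section 1.

Table 1: Ingredients of the proofs of Theorem 2 and its rate.

| Conclusion | Tang et al. (2024) | Classical route | Appendix A.2 |
|---|---|---|---|
| Policies improve | Infinite series | Series for $(I-\gamma P^\pi)^{-1}$, or a limit of operator iterates | (5) with $\rho=\pi_k$ |
| Rate $\gamma$ | $\tilde TQ^{\pi_k}\le Q^{\pi_{k+1}}$ and contraction of $\tilde T$ | A second estimate, given an optimal policy | (5) with general $\rho$ |
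| Convergence to a solution of (3) | Monotone limit, a sandwich bound, and contraction | Counting | Counting |
| Optimality within $\Pi_0$ | Not stated | A verification argument or a fixed-point theorem | No further step |

The components of our proof have precedents, and the following two are the closest.

- Scherrer (2016, Section 5) proves the rate by the same three-term comparison, with an optimal policy as the competitor. That proof takes the existence of this policy as known and invokes a separate improvement lemma.
- Bertsekas and Tsitsiklis (1996, Section 6.2) analyze approximate policy iteration with one-sided maxima, and bound the loss in one step by a discounted multiple of itself plus an error. We borrow both devices. They prove two separate lemmas, one for consecutive policies and one for the distance to the optimum, and the second relies on the Bellman optimality equation.

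Our contribution is to leave the competitor free. The two estimates then become one, and optimality becomes a conclusion of that estimate instead of an input to it. Finite termination is classical, and we do not claim it as new. If only termination at a solution of (3) is wanted, the classical route can stop after improvement and counting. Against that shortened argument, our proof saves the series or limit and delivers the rate and optimality within the same lines.

**Remark 2** Iterating an operator and passing to the limit remains the basic comparison step in recent treatments; see Proposition 2.1 of Bertsekas (2021) and, in a much more general setting, Lemma 2.2 of Peng, Stachurski, and Yang (2026). No such limit is concealed in Appendix A.2. For finite $S$, that proof uses only arithmetic and finite maxima, so it applies to solutions of (1) over any ordered field. This includes fields in which $1-\gamma$ is infinitesimal, where $\gamma^n$ does not tend to zero.

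## 6 CONCLUSION

One inequality and a count of policies give the existence of a locally optimal policy, finite convergence of local policy iteration, and the rate $\gamma$. With one extra term, the inequality also bounds the gap to the global optimum. As in the original theorems, these results concern exact policy evaluation.

## A PROOFS OF THEOREMS

### A.1 Proof of Theorem 1

Let $(s_j)$ be the trajectory defining $Q^\pi(x,a)$. Let $G$ be an independent positive integer with $\mathbb{P}(G\ge j)=\gamma^{j-1}$ for $j\ge1$. The path $(z,s_1,\dots,s_G,z)$ follows the transition rules of Section 3, so it has the law of $(X_0,\dots,X_{\tau_z})$. Since the rewards are nonnegative, we may exchange sum and expectation to get

$$\gamma\,\kappa^\pi_{x,a}(r^\pi)=\gamma\sum_{j\ge1}\mathbb{P}(G\ge j)\,\mathbb{E}\,r^\pi(s_j)=\sum_{j\ge1}\gamma^j\,\mathbb{E}\,r^\pi(s_j)=Q^\pi(x,a)-r(x,a).\qquad\square$$

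### A.2 Proof of Theorem 2

For policies $\rho$ and $\pi$, let $d(\rho,\pi)=\sup_{s,a}\,[Q^\rho(s,a)-Q^\pi(s,a)]$. This number is finite, possibly negative, and $d(\pi,\pi)=0$.

Fix $k$, and write $\pi=\pi_k$ and $\sigma=\pi_{k+1}$. For every $\rho\in\Pi_0$ and $s\in S$,

$$Q^\rho(s,\rho(s))-d(\rho,\pi)\ \le\ Q^\pi(s,\rho(s))\ \le\ Q^\pi(s,\sigma(s))\ \le\ Q^\sigma(s,\sigma(s))+d(\pi,\sigma).\tag{4}$$

The outer inequalities hold by the definition of $d$. The middle one holds because $\sigma(s)$ is a maximizer for $s\in S_0$, while $\sigma(s)=\rho(s)$ for $s\in S_0^c$. Subtracting (1) for $\sigma$ from (1) for $\rho$, and applying (4) at each successor state, gives

$$d(\rho,\sigma)\le\gamma\,d(\rho,\pi)+\gamma\,d(\pi,\sigma).\tag{5}$$

For $\rho=\pi$, this reads $d(\pi,\sigma)\le\gamma\,d(\pi,\sigma)$, so $d(\pi,\sigma)\le0$. Drop the last term of (5) and maximize over $\rho\in\Pi_0$ to obtain

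$$e_{k+1}\le\gamma\,e_k,\qquad\text{where } e_k:=\max_{\rho\in\Pi_0}d(\rho,\pi_k)=\|\tilde Q-Q^{\pi_k}\|_\infty.\tag{6}$$

The last equality holds because $\tilde Q\ge Q^{\pi_k}$.

Thus $e_k$ decreases strictly while it is positive, and stays at zero once it gets there. It depends only on $\pi_k\in\Pi_0$, so it takes at most $N$ values. Hence $e_k=0$ for $k\ge N-1$.

For $k\ge N$, we therefore have $Q^{\pi_{k-1}}=\tilde Q=Q^{\pi_k}$. By (2), $\pi_k$ maximizes its own Q-function on $S_0$ and equals $\pi_0$ elsewhere, so (1) for $\pi_k$ is exactly (3). If ties are broken consistently, then also $\pi_{k+1}=\pi_k$. $\square$

### A.3 Proof of Corollary 3

The rate is (6). For uniqueness, let $Q$ be a bounded solution of (3), and choose $\sigma\in\Pi_0$ so that $\sigma(s)$ maximizes $Q(s,\cdot)$ for each $s\in S_0$. Both $Q$ and $Q^\sigma$ satisfy (1) for $\sigma$. Subtracting gives $\|Q-Q^\sigma\|_\infty\le\gamma\|Q-Q^\sigma\|_\infty$, so $Q=Q^\sigma$. The constant sequence $\sigma,\sigma,\dots$ therefore satisfies (2), with the same class $\Pi_0$. Theorem 2 gives $Q^\sigma=\tilde Q$. $\square$

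### A.4 Proof of Theorem 4

Let $\pi=\tilde\pi_*$, let $\rho$ be any policy, and put $c=1/(2(1-\gamma))$, so that $|Q^\pi-c|\le c$. For $s\in S_0^c$, we have $\pi(s)=\pi_0(s)$ and $r(s,\rho(s))\le r(s,\pi_0(s))$. Hence (1) gives

$$Q^\pi(s,\rho(s))-Q^\pi(s,\pi(s))\le\gamma\sum_{s'\in S}\bigl[P(s'|s,\rho(s))-P(s'|s,\pi_0(s))\bigr]\bigl[Q^\pi(s',\pi(s'))-c\bigr]\le\gamma c\Delta.$$

Subtracting $c$ is allowed because the first bracket sums to zero. For $s\in S_0$, the left side is at most zero, since $\pi$ maximizes its own Q-function there.

So (4) holds with $\sigma=\pi$, up to an error of at most $\gamma c\Delta$ in the middle inequality. In place of (5), we obtain

$$d(\rho,\pi)\le\gamma\,d(\rho,\pi)+\gamma^2c\Delta,\qquad\text{that is,}\qquad d(\rho,\pi)\le\frac{\gamma^2\Delta}{2(1-\gamma)^2}.$$

Take the supremum over $\rho$, and use $Q^*\ge\tilde Q=Q^\pi$ and $\Delta\le2$. $\square$
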